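\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\atil}{\widetilde{\alpha}}
\newcommand{\dec}{\overline{\mathsf{dec}}_\gamma}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}
\newcommand{\RegCB}{\mathbf{Reg}_{\mathsf{CB}}}
\newcommand{\RegSq}{\mathbf{Reg}_{\mathsf{Sq}}}
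\newcommand{\graphCB}{\ensuremath{\mathsf{SquareCB.G}}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Covering Proof for Contextual Bandits with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \graphCB{} of Zhang, Zhang, Vrousgou, Luo and Mineiro reduces contextual bandits with directed feedback graphs to online regression. Its guarantees rest on two bounds on a decision-estimation coefficient, one for strongly and one for weakly observable graphs. We prove both by a single covering argument of about one page, whose only imported result is linear programming duality. The argument improves the factor $\log(K\gamma)$ in both bounds to $\log\gamma$, where $K$ is the number of actions and $\gamma$ is the exploration parameter. An example shows that the remaining logarithm is necessary for strongly observable graphs.
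\end{abstract}

\section{Introduction}

This paper is about why side observations speed up learning in contextual bandits. With ordinary bandit feedback, a good way to explore is to play each action with probability inversely proportional to its estimated gap \citep{abe1999,foster2020}. With a feedback graph \citep{mannor2011}, it is enough to \emph{observe} each action that often. The learner thus faces a covering problem: obtain the required observations at the least estimated regret.

\citet{zhang2023} gave the first algorithm for general graphs and function classes, \graphCB. Up to the regret of a regression oracle, its regret is $\otil(\sqrt{\alpha T})$ on strongly observable graphs with independence number $\alpha$. On weakly observable graphs with weak domination number $d$, its leading term is $\otil(d^{1/3}T^{2/3})$. Their main theorem, which has one version for each class of graphs, bounds the value of the minimax problem solved in each round.

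The original proof evaluates the inner supremum, shows that the result is convex, and applies Sion's theorem. It then lets the learner play a smoothed copy of the adversary's distribution, estimates the error terms caused by smoothing, and invokes a graph inequality of \citet[Lemma~5]{alon2015}. Weakly observable graphs need a second and longer calculation. We show that the covering problem can be solved directly, without these steps.

\paragraph{Contributions.}
We prove both versions of the main theorem (Theorems~\ref{thm:strong} and~\ref{thm:weak}) for the same algorithm, under the same assumptions, and with no dependence on $K$. The proof has two steps (Theorem~\ref{thm:cover}). First, any cheap cover gives a good action distribution, by the AM--GM inequality. Second, a cheap cover exists: we write down one vector for each of the three kinds of node and add them.

The only graph fact needed is that a directed graph can be fractionally dominated with total weight $2\alpha$. This is due to \citet{harutyunyan2018}, and we include its one-paragraph proof. \textbf{Appendix~\ref{app:cover} contains the whole covering argument}, and the two theorems follow by substitution. The argument also gives an implementation by linear programming (Section~\ref{sec:cover}). A matching lower bound (Section~\ref{sec:example}) corrects a claim of \citet{zhang2023} about inventory graphs.

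\section{Problem Setting and Preliminary}

We use the model of \citet{zhang2023}, with deterministic graphs as in their regret bounds. The action set is $[K]=\{1,\dots,K\}$ with $K\ge2$. In round $t\in[T]$, an adaptive adversary shows the learner a context $x_t\in\cX$ and a directed graph $G_t$ on $[K]$. The learner draws an action $a_t$, and the environment independently draws losses $\ell_t\in[-1,1]^K$. The learner then sees $\ell_{t,j}$ for each $j$ in the set $A_t$ of out-neighbors of $a_t$.

\paragraph{Other Notations.}
The probability simplex is $\Delta(K)$, and $e_a$ is a standard basis vector. We identify a graph with its adjacency matrix, so $G(i,j)=1$ means that $i$ observes $j$. Hence $(G^\top p)_j$ is the probability of observing $j$ when the action is drawn from $p$. The sets $\Nin(i)$ and $\Nout(i)$ of in- and out-neighbors contain $i$ exactly when $i$ has a self-loop. We write $y(U)=\sum_{i\in U}y_i$. The notation $\order(\cdot)$ hides universal constants, and $\otil(\cdot)$ also hides logarithms of $K$ and $T$.

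\paragraph{Realizability.}
The learner knows a class $\cF$ of functions from $\cX\times[K]$ to $[-1,1]$.
\begin{assumption}\label{asm:real}
For some $f^\star\in\cF$ and all $t$ and $a$, the mean of $\ell_{t,a}$ given the past, $x_t$ and $G_t$ is $f^\star(x_t,a)$.
\end{assumption}

\paragraph{Regret.}
Let $\pi^\star(x)$ minimize $f^\star(x,\cdot)$. The regret is $\RegCB=\sum_{t=1}^T(\ell_{t,a_t}-\ell_{t,\pi^\star(x_t)})$.

\paragraph{Regression Oracle.}
Before each decision, an oracle supplies a predictor $\fhat_t$ in the convex hull of $\cF$. Afterwards it receives the observed losses.
\begin{assumption}\label{asm:oracle}
There is a number $\RegSq\ge1$ such that, for every data sequence and every $f\in\cF$,
\[
\sum_{t=1}^T\sum_{j\in A_t}\Big[(\fhat_t(x_t,j)-\ell_{t,j})^2-(f(x_t,j)-\ell_{t,j})^2\Big]\le\RegSq.
\]
\end{assumption}

\section{Algorithms and Regret Bounds}\label{sec:alg}

We recall the algorithm, state its guarantees, and then describe the covering program behind them.

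\subsection{The Minimax Reduction}

For $\gamma\ge4$, $p\in\Delta(K)$ and $\fhat\in[-1,1]^K$, define
\begin{equation}\label{eq:dec}
\dec(p;\fhat,G)=\sup_{b\in[K],\ f\in\R^K}\bigg\{\inner{p,f}-f_b-\frac{\gamma}{4}\sum_{j=1}^K(G^\top p)_j\,(f_j-\fhat_j)^2\bigg\}.
\end{equation}
This is the quantity of \citet{zhang2023} with the context suppressed. It adapts the decision-estimation coefficient of \citet{foster2021} to graph feedback. Abbreviate $\fhat_t(x_t,\cdot)$ to $\fhat_t$. In round $t$, \graphCB{} samples $a_t$ from a minimizer $p_t$ of $\dec(\cdot\,;\fhat_t,G_t)$ and passes its observations to the oracle. A minimizer exists because a supremum of affine functions of $p$ is lower semicontinuous.

\begin{theorem}[\citealp{foster2021,zhang2023}]\label{thm:reduction}
Under Assumptions~\ref{asm:real} and~\ref{asm:oracle}, any rule for choosing the distributions $p_t$ satisfies
\[
\E[\RegCB]\le\E\bigg[\sum_{t=1}^T\dec(p_t;\fhat_t,G_t)\bigg]+\frac{\gamma}{4}\RegSq.
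\]
\end{theorem}

The standard proof is recalled in Appendix~\ref{app:regret}. To analyze \graphCB, it therefore suffices to exhibit one distribution for which \eqref{eq:dec} is small.

\subsection{Regret Bounds}

\paragraph{Observability.}
A node is \emph{observable} if it has an in-neighbor. It is \emph{strongly observable} if it has a self-loop or if all other nodes observe it. The remaining observable nodes are \emph{weakly observable}. A graph is strongly observable when all its nodes are. It is weakly observable when all its nodes are observable and at least one is weakly observable.

\paragraph{Independence and Weak Domination.}
The \emph{independence number} is the largest size of a set with no edge, in either direction, between distinct members. The \emph{weak domination number} is the smallest size of a set containing an in-neighbor of every node without a self-loop. Throughout, $\atil$ is an upper bound on the independence number of the subgraph induced by the nodes with self-loops. It may be $0$ if there are no such nodes.

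\subsubsection{Strongly Observable Graphs}

\begin{theorem}[Strongly observable graphs]\label{thm:strong}
If $G_t$ is strongly observable with independence number at most $\alpha$, then \graphCB{} with $\gamma\ge4$ satisfies
\[
\dec(p_t;\fhat_t,G_t)\le\frac{12+24\alpha\log_2(2\gamma)}{\gamma}=\order\Big(\frac{\alpha\log\gamma}{\gamma}\Big).
\]
\end{theorem}

This implies the bound $\order(\alpha\log(K\gamma)/\gamma)$ of \citet[Theorem~3.2]{zhang2023}. Their regret bound follows with their choice of $\gamma$.

\begin{corollary}\label{cor:strong}
If every $G_t$ is as in Theorem~\ref{thm:strong} and $\gamma=\max\{4,\sqrt{\alpha T/\RegSq}\}$, then
\[
\E[\RegCB]\le\order\big(\sqrt{\alpha T\RegSq}\,\log\gamma\big).
\]
\end{corollary}

\subsubsection{Weakly Observable Graphs}

\begin{theorem}[Weakly observable graphs]\label{thm:weak}
If $G_t$ is weakly observable with weak domination number at most $d$, then \graphCB{} with $\gamma\ge16d$ satisfies
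\[
\dec(p_t;\fhat_t,G_t)\le 12\sqrt{\frac{d}{\gamma}}+\frac{24\atil\log_2(2\gamma)}{\gamma}.
\]
\end{theorem}

Again, the bound of \citet[Section~3.2.2]{zhang2023} has the same form with $\log(K\gamma)$ in the last term.

\begin{corollary}\label{cor:weak}
If every $G_t$ is as in Theorem~\ref{thm:weak}, with common bounds $d$ and $\atil$, and $\gamma=\max\{16d,\sqrt{\atil T/\RegSq},\,d^{1/3}(T/\RegSq)^{2/3}\}$, then
\[
\E[\RegCB]\le\order\Big(d^{1/3}T^{2/3}\RegSq^{1/3}+\sqrt{\atil T\RegSq}\,\log\gamma\Big).
\]
\end{corollary}

Appendices~\ref{app:main} and~\ref{app:regret} derive these four statements from the next theorem.

\subsection{The Covering Program and Its Implementation}\label{sec:cover}

Fix $G$, $\fhat\in[-1,1]^K$ and $\gamma\ge4$. Number the actions so that $\fhat_1\le\dots\le\fhat_K$. Given $\lambda>0$, define the \emph{gap} and the \emph{price} of action $a$ by
\[
g_a=\fhat_a-\fhat_1\in[0,2],\qquad w_a=\lambda+\frac{\gamma}{2}\max\{g_a,g_2\}.
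\]
A vector $u\in\R^K_{\ge0}$ \emph{covers} node $a$ if $(G^\top u)_a\ge1/w_a$. It is a \emph{cover} if it covers every node, and its \emph{cost} is $\inner{w,u}$.

The two best actions have the same price. The reason is that the loss of the greedy action matters only in comparison with another action, so it need not be observed more often than the runner-up. This choice is what makes nodes without self-loops easy to handle.

\begin{theorem}\label{thm:cover}
\textup{(a)} If $u$ is a cover of cost at most $\lambda$, then $p=u+(1-\|u\|_1)e_1$ lies in $\Delta(K)$ and $\dec(p;\fhat,G)\le6\lambda/\gamma$.

\textup{(b)} Let $D$ be a set of at most $d$ nodes, possibly empty, that contains an in-neighbor of every node that is not strongly observable. Put
\[
\lambda^\star=2+d+\sqrt{d\gamma}+4\atil\log_2(2\gamma).
\]
For every $\lambda\ge\lambda^\star$, there is a cover of cost at most $\lambda^\star$.
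\end{theorem}

The proof is in Appendix~\ref{app:cover}. The cover in part (b) is the sum of three pieces.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
Nodes to cover & Where to explore & Cost\\
\midrule
Observed by all other nodes & The two best actions & $2$\\
Weakly observable & Uniformly on $D$ & $d+\sqrt{d\gamma}$\\
With a self-loop & Within each dyadic range of prices & $4\atil$ per range\\
\bottomrule
\end{tabular}
\end{center}

Finding a cheapest cover is a linear program with $K$ variables and $K$ covering constraints, and it can replace the convex program of \citet{zhang2023}. Solve it for $\lambda=1,2,4,\dots$ until its value is at most $\lambda$. By part (b), this happens at some $\lambda<2\lambda^\star$. Part (a) then gives a distribution satisfying Theorems~\ref{thm:strong} and~\ref{thm:weak} up to a factor of two. For a given $\gamma$, no graph parameter has to be computed.

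\section{An Example with a Matching Lower Bound}\label{sec:example}

The logarithm above counts the dyadic ranges of prices. It cannot be avoided.

\paragraph{Inventory Graph.}
In this graph the nodes are linearly ordered, and $i$ observes $j$ exactly when $j\le i$. A disjoint union of $\alpha$ copies is strongly observable and has independence number $\alpha$.

\begin{proposition}\label{prop:lower}
Let $\gamma\ge4$ be an integer. Let $G$ consist of $\alpha$ disjoint copies of the inventory graph on $\{0,\dots,\gamma\}$, and let $\fhat$ equal $j/\gamma$ at node $j$ of each copy. Then every distribution $p$ satisfies
\[
\dec(p;\fhat,G)\ge\frac{\alpha}{2\gamma}\ln\frac{\gamma}{3\alpha}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Thus Theorem~\ref{thm:strong} is tight up to a constant when $\gamma\ge9\alpha^2$. This is a statement about the coefficient \eqref{eq:dec}, not a lower bound on regret.

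The case $\alpha=1$ also shows that the $\order(1/\gamma)$ bound stated for inventory graphs by \citet[Section~4]{zhang2023} cannot hold uniformly in $K$. Its proof takes the largest acyclic induced subgraph to have one node, whereas the whole graph is acyclic apart from its self-loops. Their main theorems are unaffected.

\section{Related Work}

Feedback graphs originate with \citet{mannor2011}, and \citet{alon2015} classified them by observability. The theorems reproved here are due to \citet{zhang2023}. \citet{zhang2024} extended the strongly observable bound to stochastic graphs by refining the original proof, and kept the factor $\log(K\gamma)$. Both analyses pass through sums of ratios of playing probabilities to observation probabilities, as does the recent first-order analysis of \citet{zhang2026} in the non-contextual setting. No such sum appears in our proof.

Inverse gap weighting is due to \citet{abe1999} and \citet{foster2020}, and part (a) of Theorem~\ref{thm:cover} adapts the AM--GM analysis of the latter. The two requirements of small estimated regret and gap-dependent coverage also appear in \citet{agarwal2014}. For undirected graphs with all self-loops, \citet{zhang2023} already apply inverse gap weighting to a greedily chosen independent set. That construction does not extend to directed graphs: in a directed triangle with self-loops, no independent set observes every node. Exploring with the two best actions comes from their solution for the loopless clique, and exploring uniformly on $D$ comes from \citet{alon2015}.

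Linear programs have often been used to allocate exploration on graphs \citep{mannor2011,wu2015,buccapatnam2017,chen2021}. The closest to ours is that of \citet{gong2023}, who study stochastic contexts with an offline oracle. They minimize estimated regret subject to observation rates derived from inverse gap weighting on a greedy independent set. Lemma~\ref{lem:dom} is Theorem~1.1 of \citet{harutyunyan2018}, and our proof of it condenses their duality argument. What we add is the choice of prices, the pairwise comparison in part (a), and the resulting treatment of all observable directed graphs by a sum of three covers.

\section{Discussion}

The guarantees of \graphCB{} follow from one linear condition: each action is observed at its inverse gap rate, at small total cost. Since the condition is linear, each kind of node can be handled separately and the costs added.

The proof of Theorem~\ref{thm:cover}(a) applies unchanged to stochastic graphs $G\in[0,1]^{K\times K}$. A natural next question is which parameters of such a graph determine the cost of its cheapest cover.

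\newpage
\appendix

\section{Omitted Details in Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

We begin with the graph lemma.

\begin{lemma}[\citealp{harutyunyan2018}]\label{lem:dom}
For every set $U$ of nodes with self-loops, there is a vector $v\ge0$ supported on $U$ such that $v(U)\le2\atil$ and $(G^\top v)_a\ge1$ for all $a\in U$.
\end{lemma}

\begin{proof}
Work in the subgraph induced by $U$. The program $\min\{v(U): v\ge0,\ v(\Nin(a))\ge1\ \forall a\}$ is feasible because of the self-loops. By linear programming duality, it suffices to show that $y(U)\le2\atil$ whenever $y\ge0$ and $y(\Nout(i))\le1$ for all $i$.

Start with $R=\{i:y_i>0\}$. Summing $y_iy_j$ over the edges inside $R$ in two ways gives
\[
\sum_{i\in R}y_i\,y(\Nin(i)\cap R)=\sum_{i\in R}y_i\,y(\Nout(i)\cap R)\le\sum_{i\in R}y_i.
\]
So if $R$ is nonempty, some $i\in R$ has $y(\Nin(i)\cap R)\le1$. Select $i$ and delete $\Nin(i)\cup\Nout(i)$ from $R$, which removes weight at most $2$. Repeat until $R$ is empty. The selected nodes are independent, so there are at most $\atil$ steps.
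\end{proof}

Recall that $0=g_1\le g_2\le\dots\le g_K\le2$ and $w_a=\lambda+\frac{\gamma}{2}\max\{g_a,g_2\}$. In particular,
\[
\lambda\le w_1=w_2\le w_a\le\lambda+\gamma\qquad\text{for all }a.
\]

\begin{proof}[Proof of part \textup{(a)}]
All prices are at least $\lambda$ and the cost is at most $\lambda$, so $\|u\|_1\le1$. Thus $p$ is a distribution, and it is a cover because $p\ge u$. Since $g_1=0$ and $g_a\le2w_a/\gamma$,
\begin{equation}\label{eq:gap}
\inner{p,g}=\inner{u,g}\le\frac{2\lambda}{\gamma}.
\end{equation}
Fix $b$ and $f$ in \eqref{eq:dec}. Write $\varepsilon=f-\fhat$ and $Q=\frac{\gamma}{4}\sum_j(G^\top p)_j\varepsilon_j^2$. For every $j$, the AM--GM inequality and the covering condition give
\[
|\varepsilon_j|\le\frac{w_j}{\gamma}+\frac{\gamma\varepsilon_j^2}{4w_j}\le\frac{w_j}{\gamma}+\frac{\gamma}{4}(G^\top p)_j\,\varepsilon_j^2.
\]
If $a\ne b$, then $g_2\le g_a+g_b$, so both $w_a$ and $w_b$ are at most $\lambda+\frac{\gamma}{2}(g_a+g_b)$. Hence
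\[
f_a-f_b=g_a-g_b+\varepsilon_a-\varepsilon_b
\le g_a-g_b+\frac{w_a+w_b}{\gamma}+Q
\le 2g_a+\frac{2\lambda}{\gamma}+Q.
\]
The final bound is nonnegative, so it also holds for $a=b$. Averaging over $a\sim p$ and using \eqref{eq:gap} gives $\inner{p,f}-f_b-Q\le6\lambda/\gamma$.
\end{proof}

\begin{proof}[Proof of part \textup{(b)}]
Every node is of at least one of the following three kinds.
\begin{enumerate}
\item \emph{Nodes observed by all other nodes.} Each is observed by action $1$ or action $2$. So $(e_1+e_2)/w_1$ covers them, at cost $2$.

\item \emph{Nodes with an in-neighbor in $D$.} The vector $\sum_{i\in D}e_i/\lambda$ covers them. Its cost is at most $d(\lambda+\gamma)/\lambda\le d+\sqrt{d\gamma}$, because $\lambda\ge\sqrt{d\gamma}$.

\item \emph{Nodes with self-loops.} For $k\ge0$, let $U_k$ consist of those with $2^k\lambda\le w_a<2^{k+1}\lambda$. Since $\lambda\ge2$, we have $w_a/\lambda\le1+\gamma/2\le\gamma$, so at most $\log_2(2\gamma)$ of these sets are nonempty. Let $v^{(k)}$ be given by Lemma~\ref{lem:dom} for $U_k$. Then $v^{(k)}/(2^k\lambda)$ covers $U_k$, at cost at most $2v^{(k)}(U_k)\le4\atil$.
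\end{enumerate}
The sum of all these vectors is a cover of cost at most $\lambda^\star$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:strong} and~\ref{thm:weak}}\label{app:main}

Apply both parts of Theorem~\ref{thm:cover} with $\lambda=\lambda^\star$. Since $p_t$ is a minimizer, $\dec(p_t;\fhat_t,G_t)\le6\lambda^\star/\gamma$.

For Theorem~\ref{thm:strong}, take $D=\emptyset$, $d=0$ and $\atil=\alpha$. For Theorem~\ref{thm:weak}, let $D$ attain the weak domination number. Then $d\ge1$ and $\gamma\ge16d$ give $2+d\le3d\le\sqrt{d\gamma}$, so $\lambda^\star\le2\sqrt{d\gamma}+4\atil\log_2(2\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:reduction} and the Corollaries}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\E_t$ condition on everything that precedes the draws of $a_t$ and $\ell_t$. Taking $f=f^\star(x_t,\cdot)$ and $b=\pi^\star(x_t)$ in \eqref{eq:dec} gives
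\[
\E_t[\ell_{t,a_t}-\ell_{t,\pi^\star(x_t)}]\le\dec(p_t;\fhat_t,G_t)+\frac{\gamma}{4}\,\E_t\sum_{j\in A_t}\big(\fhat_t(x_t,j)-f^\star(x_t,j)\big)^2.
\]
By Assumption~\ref{asm:real} and the conditional independence of $A_t$ and $\ell_t$, the last expectation equals
\[
\E_t\sum_{j\in A_t}\Big[(\fhat_t(x_t,j)-\ell_{t,j})^2-(f^\star(x_t,j)-\ell_{t,j})^2\Big].
\]
Sum over $t$, take expectations, and apply Assumption~\ref{asm:oracle}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Theorems~\ref{thm:reduction} and~\ref{thm:strong} give $\E[\RegCB]\le\order(\alpha T\log(\gamma)/\gamma+\gamma\RegSq)$. This is the claim when $\gamma>4$. If $\gamma=4$, then $T\le16\RegSq$, and so $\RegCB\le2T\le8\sqrt{T\RegSq}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Theorems~\ref{thm:reduction} and~\ref{thm:weak} give
\[
\E[\RegCB]\le\order\big(T\sqrt{d/\gamma}+\atil T\log(\gamma)/\gamma+\gamma\RegSq\big).
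\]
By the choice of $\gamma$, the first two terms are within the claimed bound, and so is the third when $\gamma>16d$. If $\gamma=16d$, then $T\le64d\,\RegSq$, and so $\RegCB\le2T\le8d^{1/3}T^{2/3}\RegSq^{1/3}$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:example}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $V=\gamma\cdot\dec(p;\fhat,G)$, which we may assume is finite. Write $(c,j)$ for node $j$ of copy $c$. It is observed with probability $W_{c,j}=\sum_{i\ge j}p_{c,i}$. Taking $f=\fhat$ and $b=(1,0)$ in \eqref{eq:dec} gives
\begin{equation}\label{eq:tails}
V\ge\sum_{c,j}j\,p_{c,j}=\sum_{c=1}^{\alpha}\sum_{j=1}^{\gamma}W_{c,j}\ge0.
\end{equation}
Next take $b=(c,j)$ and $f=\fhat-(s/\gamma)e_b$. Since $\inner{p,\fhat}\ge0$,
\[
V+j\ge s(1-p_b)-\frac{s^2W_b}{4}\qquad\text{for all }s\in\R.
\]
Because $p_b\le W_b$ and $V$ is finite, this forces $W_b>0$. Maximizing over $s$ gives $V+j\ge(1-p_b)^2/W_b\ge1/W_b-2$. Substituting into \eqref{eq:tails}, we get
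\[
V\ge\alpha\sum_{j=1}^{\gamma}\frac{1}{V+2+j}\ge\alpha\ln\frac{\gamma}{V+3}.
\]
With $z=V/\alpha$, this yields $\gamma\le(V+3)e^z\le\alpha(z+3)e^z\le3\alpha e^{2z}$. Hence $V\ge\frac{\alpha}{2}\ln\frac{\gamma}{3\alpha}$.
\end{proof}

\end{document}
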